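\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\lm}{\lambda_{\max}}

\begin{document}
\title{Evolutionarily Stable Spectrum Access:\\ A Proof by Nested Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Chen and Huang's theorem that the equal-throughput equilibrium of their evolutionary spectrum access dynamics is globally asymptotically stable and evolutionarily stable. By the chain rule, the reciprocal throughputs of all channels move toward a common value lying between the smallest and the largest of them. The intervals they span are therefore nested and shrink exponentially. This one observation gives existence, uniqueness and stability of the equilibrium, and convergence from every state with finite payoffs, for both finite and infinite backoff windows. It also gives an explicit rate that is independent of the channels and of the initial state. As in the original work, time and channel loads are continuous, and evolutionary stability presupposes nonnegative equilibrium shares. We verify the latter when the users are sufficiently many.
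\end{abstract}

\section{Introduction}
Cognitive radio lets secondary users transmit on licensed channels while the primary users are silent. When each secondary user picks a channel for itself, a basic question is whether the population settles down, and whether it recovers from a large perturbation.

Evolutionary game theory offers one approach to this question. Iellamo \emph{et al.} in \cite{ICC} studied spectrum access policies based on imitation. Chen and Huang in \cite{CH} proposed a mechanism in which users leave the channels whose throughput is below the average over all channels. Their main result \cite[Thms.~2--4]{CH} is that the state with equal throughputs is evolutionarily stable and globally asymptotically stable. They applied Lyapunov's method, with a relative entropy for an infinite backoff window and a concave potential for a finite one.

A second line of work treats closely related dynamics in general terms. After a change of time, and away from the boundary, the dynamics of \cite{CH} are those of Heal's planning procedure \cite{Heal} and of the projection dynamic studied by Lahkar and Sandholm in \cite{LS}. Nagurney and Zhang in \cite{NZ} used the squared distance to the equilibrium as a Lyapunov function for such dynamics; see also Hofbauer and Sandholm \cite{HS}. Adapting that argument is the simplest earlier route to the theorem that we know. It needs the equilibrium in advance, and further steps to keep trajectories away from singular payoffs and to deduce convergence.

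Our tool comes from a third line of work, on consensus. The gap between the largest and the smallest state is a classical measure of disagreement, which Moreau used for continuous-time systems in \cite[Sec.~3.3]{Mor}. Allocating a resource by driving marginal values to agreement is also an old idea \cite{Heal,HSS}. What we add is the choice of variable: the \emph{reciprocal} throughputs in \cite{CH} obey a consensus equation whose coefficients have a uniform positive lower bound.

We obtain the following results.
\begin{itemize}
\item \emph{Global stability from one identity}: a single argument constructs the equilibrium and proves that it is unique and globally asymptotically stable, with an explicit exponential rate. It covers every backoff window of at least two mini-slots and every initial state with finite payoffs (Theorem~\ref{thm:main}).
\item \emph{Evolutionary stability}: if the equilibrium shares are nonnegative, as \cite{CH} presupposes, then no mutant population of any size can invade (Theorem~\ref{thm:ess}, by the standard monotonicity inequality). The shares are positive when there are enough users.
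\item \emph{Capped switching probabilities}: the differential equation of \cite{CH} allows a switching probability to exceed one. Our proof also applies when this probability is capped, provided that the equilibrium shares are positive (Theorem~\ref{thm:cap}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:egt} fix the model and the stability notions. Section~\ref{sec:esa} states the results. Section~\ref{sec:learn} discusses the separate learning result of \cite{CH}, which the main theorem does not use. Section~\ref{sec:comp} compares the proofs, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{System Model}\label{sec:model}
There are $N$ users and a set $\mathcal{M}=\{1,\dots,M\}$ of channels, modeled as in \cite{CH}.
\begin{itemize}
\item \emph{Channel Quality}: channel $m$ is idle with probability $\theta_m$ and then has mean data rate $B_m$. We write $c_m=\theta_mB_m>0$.
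\item \emph{Channel Contention}: each user draws a uniform backoff time from $\{1,\dots,\lm\}$, where $\lm\ge2$, and wins if its draw is the strictly smallest one on its channel. Each of $k>1$ contenders thus wins with probability
\begin{equation}
g(k)=\frac{1}{\lm}\sum_{j=1}^{\lm-1}\Big(\frac{j}{\lm}\Big)^{k-1}.\label{eq:g}
\end{equation}
In the asymptotic case $\lm=\infty$, we have $g(k)=1/k$.
\item \emph{Expected Throughput}: each of $k$ users on channel $m$ receives $c_mg(k)$.
\end{itemize}

The analysis in \cite{CH} concerns many users and treats $k$ as a real variable. We use (\ref{eq:g}) on $J=\mathbb{R}$ if $\lm<\infty$, and $1/k$ on $J=(0,\infty)$ if $\lm=\infty$.\footnote{The sum in \cite{CH} also contains the term $0^{k-1}/\lm$, which vanishes for $k>1$ and is undefined for $k<1$. Some convention for small loads is therefore needed. To retain the value $g(1)=1$, one may instead continue $\ln g$ to the left of $k=2$ as any $C^1$ function that vanishes at $1$ and has slope bounded above by a negative constant. The proofs of all theorems remain valid, with a possibly smaller $\kappa>0$ in (\ref{eq:kappa}).} In both cases $g$ is a smooth decreasing bijection from $J$ onto $(0,\infty)$.

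\section{Overview of Evolutionary Game Theory}\label{sec:egt}
A population state is a point $\bx$ of the simplex $\Delta=\{\bx\in[0,1]^M:\sum_mx_m=1\}$, where $x_m$ is the share of users playing strategy $m$. Let $U_m(\bx)$ be the payoff of that strategy. We use one static and one dynamic notion of stability; see \cite{HSig,HS}.

\begin{defn}
A state $\bx^*\in\Delta$ is a \textbf{global evolutionarily stable strategy (ESS)} if, for all $\by\in\Delta\setminus\{\bx^*\}$ and all $\epsilon\in(0,1)$, the state $\bz=(1-\epsilon)\bx^*+\epsilon\by$ satisfies
\[
\sum_m x_m^*U_m(\bz)>\sum_m y_mU_m(\bz).
\]
\end{defn}
An ordinary ESS requires this only for small $\epsilon$.

\begin{defn}
A rest point $\bx^*$ is \textbf{globally asymptotically stable} on a set $X$ if every solution starting in $X$ exists for all $t\ge0$ and tends to $\bx^*$, and solutions starting sufficiently near $\bx^*$ stay in any prescribed neighborhood of it.
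\end{defn}

\section{Evolutionary Spectrum Access}\label{sec:esa}

\subsection{Evolutionary Game Formulation}
The strategies are the channels. The payoffs and their arithmetic average are
\[
U_m(\bx)=c_mg(Nx_m),\qquad U(\bx)=\frac1M\sum_{m}U_m(\bx).
\]
They are defined on $X=\{\bx\in J^M:\sum_mx_m=1\}$. For $\lm<\infty$, this set contains all of $\Delta$, including its boundary. For $\lm=\infty$, it consists of the states of $\Delta$ at which the payoffs are finite.

On $X$, the relative slope $r_m=-Ng'(Nx_m)/g(Nx_m)$ satisfies
\begin{equation}
r_m\ge\kappa\triangleq
\begin{cases}
N\ln\frac{\lm}{\lm-1}, & \lm<\infty,\\
1, & \lm=\infty.
\end{cases}\label{eq:kappa}
\end{equation}
Indeed, each term of (\ref{eq:g}) has logarithmic derivative $\ln(j/\lm)\le-\kappa/N$, and in the asymptotic case $r_m=1/x_m$.

\subsection{Evolutionary Dynamics}
Fix $\alpha\in(0,1]$. Put $s_m=U_m/U-1$, and write $v^{\pm}=\max\{\pm v,0\}$. Since $\sum_ms_m=0$, we may set $S=\sum_ms_m^+=\sum_ms_m^-$.

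In the mechanism of \cite{CH}, a user leaves channel $m$ if a uniform random number in $(0,1)$ falls below $\alpha s_m^-/x_m$. It then joins channel $i$ with probability $s_i^+/S$. The mean outflow from channel $m$ is thus $o_m=\min\{x_m^+,\alpha s_m^-\}$, and inflow minus outflow gives
\begin{equation}
\dot x_m=\frac{s_m^+}{S}\sum_io_i-o_m,\label{eq:cap}
\end{equation}
read as $0$ when $S=0$. The analysis in \cite{CH} omits the cap on the outflow.

\begin{thm}[{\cite[Thm.~1]{CH}}]\label{thm:dyn}
With $o_m=\alpha s_m^-$, the dynamics (\ref{eq:cap}) become
\begin{equation}
\dot x_m=\alpha\Big(\frac{U_m(\bx)}{U(\bx)}-1\Big),\quad\forall m\in\mathcal{M}.\label{eq:dyn}
\end{equation}
\end{thm}
This holds because $\sum_io_i=\alpha S$, so that $\dot x_m=\alpha s_m^+-\alpha s_m^-$. The stability results of \cite{CH} concern (\ref{eq:dyn}).

\subsection{Evolutionary Equilibrium and Its Stability}
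Consider the reciprocal throughputs $w_m=1/U_m$, and let $W=1/U$. Along (\ref{eq:dyn}), the chain rule gives
\begin{equation}
\boxed{\;\dot w_m=r_mw_m\dot x_m=\alpha r_m\,(W-w_m).\;}\label{eq:key}
\end{equation}
So every $w_m$ moves toward the same value $W$, at a rate of at least $\alpha\kappa$. Writing $D(\bx)=\max_mw_m-\min_mw_m$, we obtain the main theorem.

\begin{thm}\label{thm:main}
Let $2\le\lm\le\infty$. There is exactly one $\bx^*\in X$ at which all channels have the same payoff, denoted by $U^*$. It is globally asymptotically stable on $X$ for the dynamics (\ref{eq:dyn}). Moreover, for all $\bx(0)\in X$, $m\in\mathcal{M}$ and $t\ge0$,
\begin{equation}
\Big|\frac1{U_m(\bx(t))}-\frac1{U^*}\Big|\le D(\bx(0))\,e^{-\alpha\kappa t}.\label{eq:rate}
\end{equation}
\end{thm}

See Section~\ref{pf:main} for the proof. The exponent does not depend on $M$, on the $c_m$, or on $\bx(0)$. It is exact for $\lm=2$: then $r_m=\kappa$, and by (\ref{eq:key}) each difference $w_i-w_j$ is a constant times $e^{-\alpha\kappa t}$.

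The statements in \cite{CH} presuppose an equal-payoff state in $\Delta$. By uniqueness, any such state is $\bx^*$, so Theorem~\ref{thm:main} contains \cite[Thm.~4]{CH}. The next result recovers \cite[Thm.~2]{CH} and justifies the presupposition for many users.

\begin{cor}\label{cor}
If $\lm=\infty$, then $x_m^*=c_m/\sum_ic_i$. For any $\lm\ge2$, we have $Nx_m^*>1$ for all $m$ whenever
\[
g(N/M)\max_ic_i<g(1)\min_ic_i,
\]
and hence for all sufficiently large $N$.
\end{cor}
The first claim follows by equating the payoffs $c_m/(Nx_m^*)$. For the second, some $x_i^*$ is at least $1/M$, so $c_mg(Nx_m^*)=U^*\le c_ig(N/M)<c_mg(1)$.

We next recover the static result \cite[Thm.~3]{CH}, in its global form.

\begin{thm}\label{thm:ess}
If $\bx^*\in\Delta$, then $\bx^*$ is a global ESS. Also, a single user who changes channel at $\bx^*$ strictly loses.
\end{thm}
The proof, in Section~\ref{pf:ess}, is the usual one for strictly decreasing payoffs \cite{HS}.

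\subsection{Evolutionary Equilibrium with Capped Switching}
For $\lm<\infty$, a solution of (\ref{eq:dyn}) can leave $\Delta$, since an empty channel with a below-average payoff has $\dot x_m<0$. This is why Theorem~\ref{thm:main} is stated on $X$. The capped dynamics do not have this defect, and the same argument applies to them (Section~\ref{pf:cap}).

\begin{thm}\label{thm:cap}
Suppose that $\mu=\min\{\alpha,x_1^*,\dots,x_M^*\}>0$. Under (\ref{eq:cap}), the set $X\cap\Delta$ is forward invariant, $\bx^*$ is globally asymptotically stable on it, and (\ref{eq:rate}) holds there with $\mu/M$ in place of $\alpha$.
\end{thm}

\section{Learning Mechanism for Distributed Spectrum Access}\label{sec:learn}
For incomplete information, Chen and Huang also studied the mean dynamics
\begin{equation}
\dot f_{m,n}=f_{m,n}\Big(Q_{m,n}(\bff)-\sum_if_{i,n}Q_{i,n}(\bff)\Big).\label{eq:learn}
\end{equation}
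Here $f_{m,n}$ is the probability that user $n$ picks channel $m$, and $Q_{m,n}$ is its mean throughput there. They asserted convergence to a profile at which $Q_{m,n}$ does not depend on $m$ \cite[Thm.~6]{CH}.

This assertion needs a many-users approximation. It fails if $Q_{m,n}$ is the exact expected throughput conditional on user $n$ picking $m$. Take two channels with $c_1=c_2=1$ and $N=2k\ge4$ users, and assign $k$ users to each. Every user gets $g(k)$ on its own channel and would get $g(k+1)<g(k)$ on the other. Let $\eta_n$ be the probability that user $n$ picks the other channel. By continuity, there are $d>0$ and $\delta\in(0,1)$ such that $\dot\eta_n\le-d\eta_n(1-\eta_n)$ for all $n$ whenever $\max_n\eta_n\le\delta$. All such profiles converge to the pure one, where the two throughputs differ. Convergence to pure equilibria is a known feature of finite congestion games \cite{KPT}.

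The assertion is true when the random loads are replaced by their means.

\begin{thm}\label{thm:learn}
In (\ref{eq:learn}), let $Q_{m,n}(\bff)=U_m(\bx)$ with $x_m=\frac1N\sum_nf_{m,n}$. If all $x_m^*$ and all $f_{m,n}(0)$ are positive, then $\bff$ converges to a profile $\bff^*$ with $Q_{m,n}(\bff^*)=U^*$ for all $m$ and $n$.
\end{thm}
The proof, in Section~\ref{pf:learn}, uses only classical ideas: the entropy function for replicator dynamics \cite{HSig} and the uniqueness of matrix scaling \cite{Sink}.

\section{Comparison with Earlier Proofs}\label{sec:comp}
We compare the proof of Theorem~\ref{thm:main} with the two earlier routes.
\begin{itemize}
\item \emph{Potential function} \cite{CH}: one integrates the payoffs, checks strict concavity, and identifies the maximizer from the first order conditions. One then writes the time derivative as a double sum of squares and invokes Lyapunov's theorem. The case $\lm=\infty$ has its own Lyapunov function and computation.
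\item \emph{Squared distance} \cite{NZ,LS,HS}: the derivative of $\|\bx-\bx^*\|^2$ is negative by (\ref{eq:mono}) below. This computation is short, but three more steps surround it. The point $\bx^*$ must first be constructed. For $\lm=\infty$, solutions must be kept away from the singular boundary, since a ball about $\bx^*$ need not lie in $X$. Finally, a compactness argument or a Lyapunov theorem must turn the negative derivative into convergence.
\end{itemize}
In our proof these steps are all consequences of the nesting of intervals that follows from (\ref{eq:key}). The first interval confines the solution, the common point is the equilibrium, and the lengths bound the error. No stability theorem and no result of \cite{CH} is invoked.

\section{Conclusion}\label{sec:conc}
Written in reciprocal throughputs, the evolutionary spectrum access dynamics form a consensus equation, and their global stability follows from nested intervals. The argument gives an explicit rate. It also covers capped switching probabilities when every channel is used at the equilibrium.

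Like the stability proofs in \cite{CH}, ours concern differential equations. A natural next question is for which $\alpha$ the intervals remain nested under the slot-by-slot iteration.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
We have $w_m=h_m(x_m)$, where $h_m(z)=1/(c_mg(Nz))$ is an increasing homeomorphism from $J$ onto $(0,\infty)$. The vector field (\ref{eq:dyn}) is $C^1$ on $J^M$ and its components sum to zero. So each $\bx(0)\in X$ has a unique maximal solution, which lies in $X$.

Let $a(t)=\min_mw_m$ and $b(t)=\max_mw_m$. Since $U$ is an average of the $U_m$, we have $a\le W\le b$. The functions $a$ and $b$ are locally Lipschitz. Where either is differentiable, its derivative is that of any $w_m$ attaining it, because their difference has an extremum there. Hence (\ref{eq:key}) and (\ref{eq:kappa}) give, for almost every $t$,
\begin{equation}
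\dot b\le\alpha\kappa(W-b)\le0\le\alpha\kappa(W-a)\le\dot a.\label{eq:nest}
\end{equation}
Thus the intervals $[a(t),b(t)]$ are nested. Also $\dot b-\dot a\le-\alpha\kappa(b-a)$, so their lengths are at most $D(\bx(0))e^{-\alpha\kappa t}$.

The solution stays in the compact set $\prod_mh_m^{-1}([a(0),b(0)])$, so it exists for all $t\ge0$. The intervals shrink to a point $w^*>0$. This gives (\ref{eq:rate}) with $U^*=1/w^*$, and $x_m(t)\to x_m^*\triangleq h_m^{-1}(w^*)$.

The limit lies in $X$ and has equal payoffs. It is the only such state, because the strictly increasing function $\sum_mh_m^{-1}$ takes the value $1$ only once. Finally, $D(\bx(0))\to0$ as $\bx(0)\to\bx^*$, so (\ref{eq:rate}) and the continuity of $h_m^{-1}$ give stability. \qed

\subsection{Proof of Theorem~\ref{thm:ess}}\label{pf:ess}
For $\bz\in X\setminus\{\bx^*\}$, the differences $x_m^*-z_m$ sum to zero. Since $g$ is strictly decreasing,
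\begin{align}
G(\bz)&\triangleq\sum_m(x_m^*-z_m)U_m(\bz)\nonumber\\
&=\sum_m(x_m^*-z_m)\big(U_m(\bz)-U_m(\bx^*)\big)>0.\label{eq:mono}
\end{align}
Take $\bz=(1-\epsilon)\bx^*+\epsilon\by$, which lies in $X$, and divide by $\epsilon$ to obtain the ESS inequality. A single user moving to channel $m$ receives $c_mg(Nx_m^*+1)<U^*$. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}\label{pf:cap}
The function $pq/v$, set to $0$ at the origin, is Lipschitz on the cone $0\le p,q\le v$. Since $s_m^+\le S$ and $\sum_io_i\le S$, the field (\ref{eq:cap}) is locally Lipschitz on $J^M$. Its components sum to zero, and $\dot x_m\ge0$ whenever $x_m\le0$. So solutions starting in $X\cap\Delta$ stay there.

Let $w_i=b$ and $w_j=a$, so that $s_i\le0\le s_j$. Some channel has $x_m\ge x_m^*$. Hence $w_i\ge w^*$, that is, $x_i\ge x_i^*\ge\mu$. As channel $i$ has the lowest payoff, $S/M\le s_i^-\le1$. It follows that $o_i\ge\mu s_i^-\ge\mu S/M$, and so
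\[
\dot x_i=-o_i\le\frac{\mu}{M}s_i,\qquad \dot x_j\ge\frac{\mu}{M}s_j.
\]
Since $\dot w_m=r_mw_m\dot x_m$ and $w_ms_m=W-w_m$, we obtain (\ref{eq:nest}) with $\mu/M$ in place of $\alpha$. The rest of Section~\ref{pf:main} applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{pf:learn}
Let $H=-\frac1N\sum_{m,n}x_m^*\ln f_{m,n}$, a sum of nonnegative terms. By (\ref{eq:learn}) and (\ref{eq:mono}), $\dot H=-G(\bx)\le0$. Hence all $f_{m,n}$ stay bounded away from zero, and the solution exists for all time. As a function of time, $G(\bx)$ is nonnegative, integrable and Lipschitz, so it tends to zero. By (\ref{eq:mono}) and compactness, $\bx\to\bx^*$.

It remains to show that any two limit points $\bff'$ and $\bff''$ coincide. Integrating (\ref{eq:learn}) shows that $\ln f_{m,n}(t)-\ln f_{m,n}(0)$ has the form $p_m+q_n$. Such arrays form a closed subspace, so $\ln f'_{m,n}-\ln f''_{m,n}$ has this form too. Both limit points have row sums $Nx_m^*$ and column sums $1$. Therefore
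\[
\sum_{m,n}(f'_{m,n}-f''_{m,n})(\ln f'_{m,n}-\ln f''_{m,n})=0,
\]
which forces $\bff'=\bff''$. \qed

\end{document}
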